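# CoreProx: One Full Pass per Round Turns the Coreset Error Floor into an Optimal ε²/R Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedCore, a slow federated client meets its deadline by making one pass over its data and $E-1$ passes over a coreset. With $\epsilon$-accurate coresets and strongly convex losses, its error bound after $R$ rounds is $O(\epsilon)+O(1/R)$. We present CoreProx, which has the same per-round budget and no error floor. After a burn-in, the coresets contribute only $O\big(\frac{\epsilon^2}{\mu R}e^{-cR/\sqrt\kappa}\big)$, where $\mu$ is the strong convexity parameter and $\kappa$ is the condition number. No similarity of Hessians is needed. For smooth, strongly convex coreset losses, we prove a lower bound for all randomized algorithms that matches every term of our rate, up to universal constants in the factors and exponents.

## 1 Introduction

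Synchronous federated learning (FL) advances at the pace of its slowest client. FedCore, due to Guo et al. [1], lets such a client replace its data by a small weighted subset, a *coreset*, in all but one of its $E$ local epochs. Suppose the losses are $L$-smooth and $\mu$-strongly convex, and the coreset gradients are uniformly $\epsilon$-accurate. Theorem 5.1 of [1] then gives
$$\mathbb E[\mathcal L(w_{\rm out})-\mathcal L(w_*)]\le O(\epsilon)+O(1/R).$$
The first term equals $\kappa\epsilon D/\mu$, where $\kappa=L/\mu$ and $D$ bounds the gradients. It does not decrease with training.

**Motivations.** A method that sees only coreset gradients must have a floor. The losses $\frac\mu2w^2\pm\epsilon w$ share the coreset loss $\frac\mu2w^2$, so the error is at least $\epsilon^2/(2\mu)$ on one of them. However, the deadline also pays for one full gradient per round, which the analysis in [1] does not use. The obvious remedy is to reach the floor with coresets and then run an accelerated method on the full gradients. Its guarantee needs order $\sqrt\kappa$ rounds to gain even a constant factor. This raises two **questions**:

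- **(Q1)** Can one full pass per round reduce the coreset error at a speed independent of $\kappa$?
- **(Q2)** What is the smallest error achievable within this budget?

**Methods and Results.** In CoreProx, a client solves a proximal problem on its coreset and spends its full pass at the solution. The resulting vector gives an exact affine lower bound on the client's Moreau envelope. The coreset affects only how tight that bound is, and the loss of tightness shrinks with the proximal parameter (**Q1**). For optimality, we hide a long chain of directions inside the difference between the full loss and the coreset loss (**Q2**). Our **contributions** are:

1. We replace the floor $O(\epsilon)$ by $O\big(\frac{\epsilon^2}{\mu R}e^{-cR/\sqrt\kappa}\big)$ for arbitrary $\epsilon$-accurate coresets (Theorem 5.1).
2. For smooth, strongly convex coreset losses, we determine the minimax error jointly in the coreset accuracy, heterogeneity, cohort size, epochs, rounds and condition number (Theorem 5.2).

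Section 2 reviews earlier work and Section 3 gives the setting. Section 4 describes CoreProx, Section 5 states the guarantees, and Section 6 concludes. The appendices contain the proofs.

## 2 Related Works

**Training with Coresets and Proxies.** Three kinds of guarantee are relevant.

1. *Biased-gradient analyses* prove convergence to a neighborhood of the optimum. They cover gradient-matching coresets [1, 2, 3], and the sharp floor has order $\epsilon^2/\mu$ [4, 5].
2. *Proxy methods* [6, 7] remove the bias using a few gradients of the true loss. They assume that the Hessians of the proxy and the loss differ by at most $\delta$, and need order $\delta/\mu$ or $\sqrt{\delta/\mu}$ true gradients. An $\epsilon$-accurate coreset can have $\delta$ of order $L$, however small $\epsilon$ is.
3. *Composite subgradient methods* [8] give $\tilde O(\epsilon^2/(\mu R))$ on one machine if the loss minus the proxy is convex and proximal steps are exact. For a coreset, this difference is generally nonconvex.

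**Rates for Federated Optimization.** The closest result is FedChain [9], which follows FedAvg by accelerated SGD [10]. With initial gap $\Delta$, heterogeneity $\zeta$ and $K$ clients per round, it achieves
$$\tilde O\Big(\min\{\Delta,\zeta^2/\mu\}\,e^{-R/\sqrt\kappa}+\frac{\zeta^2}{\mu KR}\Big).$$
It requires unbiased local gradients and sufficiently many local steps. The same chaining with coresets would put $(\epsilon^2+\zeta^2)/\mu$ before the exponential. We obtain $\epsilon^2/(\mu R)+\zeta^2/(\mu R^2)$.

**Techniques We Build On.** Evaluating a gradient at an approximate proximal point is the hybrid extragradient idea [11], used under Hessian similarity in [7, 12]. The envelope view of federated proximal methods appears in [13]. Our bound on the envelope's bias adapts the proximal average argument of [14]. We also use inexact-oracle acceleration [15], restarts [10] and the small-gradient method of [16]. Our lower bound builds on Nesterov's chain [17], the odd–even split of [18] and random rotations [19].

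## 3 Preliminaries

### 3.1 Federated Learning Setup

Client $i$ has $m^i$ samples, weight $p^i$ and loss $\mathcal L^i=\frac1{m^i}\sum_j\mathcal L^i_j$. The sample losses are differentiable on $\mathbb R^d$, and $\sum_ip^i=1$. We minimize $\mathcal L=\sum_ip^i\mathcal L^i$ over a closed convex set $\mathcal W$, which may be $\mathbb R^d$. The minimizer is $w_*$ and the minimum is $\mathcal L_*$. The initial point $w_0\in\mathcal W$ satisfies $\|w_0-w_*\|\le B$. As in [1], each round draws $K$ clients independently from $(p^i)$.

**Assumption 1.** Each $\mathcal L^i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** On $\mathcal W$, $\|\nabla\mathcal L^i-\nabla\mathcal L\|\le\zeta_i$, where $\sum_ip^i\zeta_i^2\le\zeta^2$.

Assumption 2 replaces the bound that [1] places on gradients along the iterates, and also its heterogeneity assumption. If the gradients are bounded by $D$ on $\mathcal W$, it holds with $\zeta=2D$.

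### 3.2 Coresets and the Round Budget

A coreset $(S^i,\delta^i)$ defines the loss $\tilde{\mathcal L}^i=\frac1{m^i}\sum_{k\in S^i}\delta^i_k\mathcal L^i_k$. We condition on the coresets throughout.

**Assumption 3.** On $\mathcal W$, $\|\nabla\tilde{\mathcal L}^i-\nabla\mathcal L^i\|\le\epsilon_i$, where $\sum_ip^i\epsilon_i^2\le\epsilon^2$.

The hypothesis of [1, Theorem 5.1] is the case $\epsilon_i=\epsilon$. Our version also benefits from non-stragglers, which have $\epsilon_i=0$.

We call the coresets **regular** if each $\tilde{\mathcal L}^i$ is $L$-smooth and $\mu$-strongly convex. FedCore's k-medoids weights sum to $m^i$, so its coresets are regular whenever the sample losses have these two properties. Set
$$H=E\ \text{ for regular coresets},\qquad H=\sqrt E\ \text{ otherwise}.$$

Following the analysis in [1], we count an epoch as one gradient evaluation. In each round, a sampled client may make $E$ evaluations. At most one is of $\nabla\mathcal L^i$, and the others are of $\nabla\tilde{\mathcal L}^i$.

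The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\Pi_Q$ for projection onto $Q$ and $N_{\mathcal W}(x)$ for the normal cone of $\mathcal W$ at $x$.

## 4 CoreProx Algorithm

### 4.1 Algorithm Overview

For $y\in\mathbb R^d$ and $\lambda\in[1/L,\infty]$, let
$$\phi^i(x)=\mathcal L^i(x)+\frac{\|x-y\|^2}{2\lambda}.$$
The routine $\mathrm{Solve}^i(y,\lambda)$ of Section 4.2 uses only the coreset. It returns $x^i\in\mathcal W$ and $\nu^i\in N_{\mathcal W}(x^i)$ such that $\nabla\phi^i(x^i)+\nu^i$ is small.

> **Algorithm 1: Stage$(w,T)$.** Set $\lambda=64/(\mu T^2)$ and $u_0=z_0=w$. If $\lambda\le1/L$, this is an *exact stage* and $Q=\mathcal W$. Otherwise it is a *coreset stage* and $Q=\mathbb R^d$.
>
> For $t=0,\dots,T-1$, with $\tau_t=2/(t+2)$ and $a_t=\lambda(t+1)/8$:
> 1. The server sends $y_t=(1-\tau_t)u_t+\tau_tz_t$ to $K$ sampled clients.
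> 2. In an exact stage, client $i$ returns $v^i=\nabla\mathcal L^i(y_t)$. In a coreset stage, it computes $(x^i,\nu^i)=\mathrm{Solve}^i(y_t,\lambda)$ and returns $v^i=\nabla\mathcal L^i(x^i)+\nu^i$.
> 3. The server averages the $K$ replies into $v_t$. It sets $z_{t+1}=\Pi_Q(z_t-a_tv_t)$ and $u_{t+1}=(1-\tau_t)u_t+\tau_tz_{t+1}$.
>
> An exact stage outputs $u_T$. A coreset stage uses one more round and outputs the average of the sampled clients' points $x^i$ from $\mathrm{Solve}^i(u_T,\lambda)$.

Let $c_1$ be the universal constant of Lemma A.1, and define
$$T_{\rm c}=\Big\lceil32c_1\Big(1+\frac{\sqrt\kappa}H\Big)\Big\rceil,\quad T_{\rm e}=\lceil8\sqrt\kappa\rceil,\quad \ell=\lceil\log_2(2\min\{K,R\})\rceil,\quad R_j=\Big\lfloor\frac{2^{-j/3}R}{40}\Big\rfloor .$$

> **Algorithm 2: CoreProx.** Start at $w_0$. Each step continues from the previous output.
> 1. If $H\ge c_1\sqrt\kappa$, run $\lfloor R/4\rfloor$ warm-up rounds. Each replaces the model $w$ by the average of the sampled clients' points from $\mathrm{Solve}^i(w,\infty)$.
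> 2. Let $J=\lfloor R/(16T_{\rm c})\rfloor$. For $j=J-1,\dots,0$, run a stage of length $R_j+\ell T_{\rm c}$ if $j<2\ell$, and of length $R_j+T_{\rm c}$ otherwise.
> 3. Let $J'=\lfloor R/(8T_{\rm e})\rfloor$. For $j=J'-1,\dots,0$, run a stage of length $R_j+T_{\rm e}$. These stages are exact.

### 4.2 Solving the Local Problem on the Coreset

Put $M=2L$, $\alpha=\mu+1/\lambda$ and $\tilde\phi^i=\tilde{\mathcal L}^i+\|\cdot-y\|^2/(2\lambda)$.

**Regular Coresets.** We use the following guarantee for FISTA followed by FISTA-G.

**Fact 4.1** (Lee, Park and Ryu [16]). *There is a universal $c_0\ge1$ with the following property. Let $f$ be convex and $M$-smooth on $\mathbb R^d$, with a minimizer $x_f$ over $\mathcal W$. From any $y$, a deterministic method using at most $N$ gradients finds $x\in\mathcal W$ and $\nu\in N_{\mathcal W}(x)$ with*
$$\|\nabla f(x)+\nu\|\le c_0M\|y-x_f\|/N^2.$$

The vector $\nu$ is supplied by the final projection. Solve runs this method on $\tilde\phi^i$ with $N=\lceil\sqrt{ec_0M/\alpha}\rceil$. It makes $\lfloor(E-1)/N\rfloor$ runs, the first from $y$ and each later one from the previous output.

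**General Coresets.** Let $N=\lfloor(E-1)/3\rfloor$ and $x_0=\Pi_{\mathcal W}(y)$. For $0\le k<3N$, set
$$g_k=\nabla\tilde\phi^i(x_k),\qquad x_{k+1}=\Pi_{\mathcal W}\Big(x_k-\frac{g_k}{2M}\Big),\qquad d_k=x_{k+1}-x_k .$$
For the $k$ minimizing $\|d_k\|$, return $x_{k+1}$ and $\nu=-2Md_k-g_k\in N_{\mathcal W}(x_{k+1})$.

### 4.3 Discussion of Design Choices

FedCore makes its full pass first, while CoreProx makes it last. The coreset must therefore exist when the round starts. Under Assumption 3 it need only be built once, as [1] already proposes for convex models. Clients keep no optimization state and exchange one vector each way per round. The schedule does not depend on $\epsilon$, $\zeta$ or $B$.

## 5 Convergence Analysis

For $s>0$, define
$$\mathcal R(s)=\mu B^2e^{-sHR/\sqrt\kappa}+\Big(\frac{\epsilon^2}{\mu R}+\frac{\zeta^2}{\mu R^2}\Big)e^{-sR/\sqrt\kappa}+\frac{\zeta^2}{\mu KR}.$$

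**Theorem 5.1.** *Let Assumptions 1–3 hold, and suppose*
$$R\ge C\,(1+\sqrt\kappa/H)\log^2(2\min\{K,R\}).\tag{1}$$
*Then CoreProx uses at most $R$ rounds, and*
$$\mathbb E[\mathcal L(w_{\rm out})-\mathcal L_*]\le C\,\mathcal R(c).$$

For the lower bound, a *budgeted algorithm* contacts at most $K$ clients in each of $R$ rounds, chosen by any rule. Each contacted client makes at most $E$ value-and-gradient queries at arbitrary points. At most one query, in any position, is to $\mathcal L^i$, and the rest are to $\tilde{\mathcal L}^i$. A query may depend on shared randomness, on all answers from earlier rounds, and on that client's earlier answers in the current round. The output is any function of the answers and the randomness.

**Theorem 5.2.** *Let $\kappa\ge2$, $\mu B\ge\epsilon+\zeta$ and $K,E,R\ge1$. For every budgeted algorithm, there is an instance with regular coresets, satisfying Assumptions 1–3 and $\|w_0-w_*\|\le B$, on which*
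$$\mathbb E[\mathcal L(w_{\rm out})-\mathcal L_*]\ge c\,\mathcal R(C).$$

Thus, for regular coresets and under (1), the minimax error is $\mathcal R$ up to universal constants in the factors and exponents. The condition $\mu B\ge\epsilon+\zeta$ says that the initial point is not promised to be better than what a client could find from its coreset alone.

**The Cost of a Coreset.** For $R\le\sqrt\kappa$, the coreset term is $\Theta(\epsilon^2/(\mu R))$. This is a factor $R$ below the sharp floor for biased gradients. More epochs or larger cohorts cannot reduce it further. To our knowledge, the result is new even for one client, where it gives the optimal trade-off between full passes and coreset passes in centralized training.

**Clients That Cannot Afford a Full Pass.** Each full gradient can be replaced by an unbiased estimate of variance at most $\sigma^2$, independent across draws. In the proof of Lemma A.3, this leaves $\mathbb Ev_t$ unchanged and adds at most $\sigma^2/K$ to the mean squared error of $v_t$. Theorem 5.1 then holds with the extra term $C\sigma^2/(\mu KR)$, so there is still no floor.

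Theorems 5.1 and 5.2 are proved in Appendices A and B.

## 6 Concluding Remarks

FedCore's round budget suffices to remove its error floor, and CoreProx does so at the optimal rate. Our guarantee concerns this modified algorithm, and we have not evaluated it experimentally. The lower bound treats the coreset as given and takes the worst case over the dimension and the number of clients. We leave open whether the logarithm in (1) is necessary, and whether $H=\sqrt E$ can be improved for non-regular coresets.

## Appendix A: Convergence Analysis Proof

### A.1 Notations

Given $y$ and $\lambda$, let $\hat x^i$ minimize $\phi^i$ over $\mathcal W$. The function $\phi^i$ is $\alpha$-strongly convex and $M$-smooth. Strong monotonicity gives
$$\alpha\|x-\hat x^i\|\le\|\nabla\phi^i(x)+\nu\|\qquad\text{for }x\in\mathcal W,\ \nu\in N_{\mathcal W}(x).\tag{2}$$

For finite $\lambda$, define the Moreau envelopes $F^i(y)=\min_{\mathcal W}\phi^i$ and $F=\sum_ip^iF^i$. They are convex and $1/\lambda$-smooth on $\mathbb R^d$, and $\nabla F^i(y)=(y-\hat x^i)/\lambda$.

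For the output $(x^i,\nu^i)$ of Solve, write
$$v^i=\nabla\mathcal L^i(x^i)+\nu^i,\qquad r^i=v^i+\frac{x^i-y}{\lambda}=\nabla\phi^i(x^i)+\nu^i,\qquad\rho^2=\sum_ip^i\|r^i\|^2 .$$
These quantities are defined for every client, whether or not it is sampled.

### A.2 Proof of the Main Result

We need three lemmas, which are proved in Section A.3.

**Lemma A.1 (Local solver).** *There is a universal $c_1\ge1$ such that, if $\theta:=\exp(-H\sqrt{\alpha/L}/c_1)\le1/e$, then*
$$\|r^i\|\le7\epsilon_i+\theta\alpha\|y-\hat x^i\|.$$

**Lemma A.2 (Envelopes).** *For finite $\lambda$ and all $y,u\in\mathbb R^d$:*

- *(a) $\sum_ip^i\|\nabla F^i(y)-\nabla F(y)\|^2\le\zeta^2$.*
- *(b) For any points $x^i\in\mathcal W$, we have $\sum_ip^i\mathcal L(x^i)\le\sum_ip^i\phi^i(x^i)+\lambda\zeta^2/2$. Moreover, $\mathcal L_*-\lambda\zeta^2/2\le\inf F\le F(w_*)\le\mathcal L_*$.*
- *(c) $\|v^i-\nabla F^i(y)\|\le\|r^i\|$, and $F^i(u)\ge\phi^i(x^i)+\langle v^i,u-y\rangle-\frac\lambda2\|r^i\|^2$.*

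**Lemma A.3 (One stage).** *Let $w\in\mathcal W$, and let $w^+$ be the output of Stage$(w,T)$. Then $w^+\in\mathcal W$. A coreset stage with $T\ge T_{\rm c}$ satisfies*
$$\mathbb E[\mathcal L(w^+)-\mathcal L_*]\le\frac\mu4\|w-w_*\|^2+\frac C\mu\Big(\frac{\zeta^2}{KT}+\frac{\epsilon^2}T+\frac{\zeta^2}{T^2}+\frac{\zeta^2e^{-8T/T_{\rm c}}}T\Big).$$
*An exact stage satisfies the same bound with only the first term in the parentheses.*

**Proof of Theorem 5.1.** Choose the constant in (1) so that $R\ge16T_{\rm c}\ell^2$. Then $J\ge\max\{1,R/(32T_{\rm c})\}$.

*Round count.* We have $\sum_jR_j\le R/8$. Phase 2 uses at most $R/8+J(T_{\rm c}+1)+2\ell^2T_{\rm c}\le3R/8$ rounds. Phases 1 and 3 use at most $R/4$ rounds each.

*Phase 1.* Let $w$ be the point entering Phase 2, and put $\Delta_1=\frac\mu2\mathbb E\|w-w_*\|^2$. We claim that
$$2^{-J}\Delta_1\le C\mu B^2e^{-cHR/\sqrt\kappa}+C\frac{\epsilon^2+\zeta^2}{\mu R^2}.\tag{3}$$
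If $H<c_1\sqrt\kappa$, then $\Delta_1\le\mu B^2/2$ and $T_{\rm c}\le C\sqrt\kappa/H$, which gives (3).

Otherwise the warm-up runs with $\alpha=\mu$ and $\theta=e^{-H/(c_1\sqrt\kappa)}\le1/e$. Applying (2) with $x=w_*$ and $\nu=-\nabla\mathcal L(w_*)$ gives $\|\hat x^i-w_*\|\le\zeta_i/\mu$. By (2) and Lemma A.1, a round started at $y$ therefore has
$$\|x^i-w_*\|\le\theta\|y-w_*\|+(7\epsilon_i+2\zeta_i)/\mu .$$
Average over the sampled clients, apply Minkowski's inequality, and iterate:
$$(\mathbb E\|w-w_*\|^2)^{1/2}\le\theta^{\lfloor R/4\rfloor}B+2(7\epsilon+2\zeta)/\mu .$$
In this case $T_{\rm c}\le C$, so $2^{-J}\le C/R^2$. This proves (3).

*Phase 2.* On $\mathcal W$, we have $\frac\mu4\|w-w_*\|^2\le\frac12(\mathcal L(w)-\mathcal L_*)$. Let $T_j\ge2^{-j/3}R/40$ be the length of stage $j$. By Lemma A.3, the expected gap $\Delta_2$ after Phase 2 satisfies
$$\Delta_2\le2^{-J}\Delta_1+\frac C\mu\sum_{j<J}2^{-j}\Big(\frac{\zeta^2}{KT_j}+\frac{\epsilon^2}{T_j}+\frac{\zeta^2}{T_j^2}+\frac{\zeta^2e^{-8T_j/T_{\rm c}}}{T_j}\Big).$$
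Geometric summation gives $\sum_j2^{-j}/T_j\le C/R$ and $\sum_j2^{-j}/T_j^2\le C/R^2$. Since $T_j\ge\ell T_{\rm c}$ for $j<2\ell$,
$$\sum_{j<J}\frac{2^{-j}e^{-8T_j/T_{\rm c}}}{T_j}\le\frac CR\big(e^{-8\ell}+2^{-4\ell/3}\big)\le\frac C{R\min\{K,R\}}\le\frac C{KR}+\frac C{R^2}.$$
Together with (3), this gives
$$\Delta_2\le C\Big(\mu B^2e^{-cHR/\sqrt\kappa}+\frac{\epsilon^2}{\mu R}+\frac{\zeta^2}{\mu R^2}+\frac{\zeta^2}{\mu KR}\Big).$$

*Phase 3.* The same recursion for exact stages bounds the final expected gap by $2^{-J'}\Delta_2+C\zeta^2/(\mu KR)$. Since $2^{-J'}\le2e^{-cR/\sqrt\kappa}$, the theorem follows. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma A.1.** We drop the superscript $i$ and put $\chi=H\sqrt{\alpha/L}\ge c_1$. Since $\alpha\le2L$, taking $c_1$ large ensures $E\ge6$.

*Regular coresets.* Let $\tilde x$ minimize $\tilde\phi$ over $\mathcal W$. Applying (2) at $\tilde x$ with $\nu=-\nabla\tilde\phi(\tilde x)$ gives $\|\tilde x-\hat x\|\le\epsilon_i/\alpha$.

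By Fact 4.1, a run started at $x'$ ends with $\|\nabla\tilde\phi(x)+\nu\|\le\alpha\|x'-\tilde x\|/e$. By strong convexity, it also has $\|x-\tilde x\|\le\|x'-\tilde x\|/e$. Each run uses at most $C\sqrt{L/\alpha}$ gradients, so for large $c_1$ there are at least $\chi/c_1$ runs. The final point lies in $\mathcal W$, and hence
$$\|r\|\le\epsilon_i+\theta\alpha\|y-\tilde x\|\le2\epsilon_i+\theta\alpha\|y-\hat x\|.$$

*General coresets.* Here $N\ge E/6$, so $N\alpha/M\ge\chi^2/12\ge1$. The exact projected gradient map with step $1/(2M)$ fixes $\hat x$ and contracts by the factor $1-\alpha/(2M)$. Each actual step differs from it by at most $\epsilon_i/(2M)$. Thus, for $k\ge N$,
$$\|x_k-\hat x\|\le b:=e^{-\chi^2/24}\|y-\hat x\|+\epsilon_i/\alpha .$$

For $u\in\mathcal W$, smoothness, convexity and the projection inequality give
$$\phi(x_{k+1})-\phi(u)\le M\big(\|x_k-u\|^2-\|x_{k+1}-u\|^2\big)-\tfrac M2\|d_k\|^2+\epsilon_i\|x_{k+1}-u\|.\tag{4}$$
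Take $u=\hat x$ and average over $N\le k<2N$. Since $M/N\le\alpha$, some $k_1\le2N$ satisfies $\phi(x_{k_1})-\phi(\hat x)\le\alpha b^2+\epsilon_ib$.

Taking $u=x_k$ in (4) gives $\phi(x_{k+1})-\phi(x_k)\le-M\|d_k\|^2+\epsilon_i^2/(2M)$. Averaging over $k_1\le k<k_1+N$ yields
$$\min_kM^2\|d_k\|^2\le\alpha(\alpha b^2+\epsilon_ib)+\epsilon_i^2/2\le(\alpha b+\epsilon_i)^2 .$$
The returned pair therefore satisfies
$$\|r\|\le3M\|d_k\|+\epsilon_i\le7\epsilon_i+3e^{-\chi^2/24}\alpha\|y-\hat x\|.$$
For large $c_1$ and all $\chi\ge c_1$, we have $3e^{-\chi^2/24}\le e^{-\chi/c_1}$. ∎

**Proof of Lemma A.2.** (a) Let $\hat x$ minimize $\mathcal L+\|\cdot-y\|^2/(2\lambda)$ over $\mathcal W$. Applying (2) at $\hat x$ gives $\|\hat x-\hat x^i\|\le\lambda\zeta_i$. So $\nabla F^i(y)$ is within $\zeta_i$ of the common vector $(y-\hat x)/\lambda$, which bounds the variance.

(b) Let $\bar x=\sum_ip^ix^i$. The functions $\mathcal L-\mathcal L^i$ are $\zeta_i$-Lipschitz on $\mathcal W$, and their weighted mean at $\bar x$ is zero. Hence
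$$\sum_ip^i(\mathcal L-\mathcal L^i)(x^i)\le\sum_ip^i\zeta_i\|x^i-\bar x\|\le\frac{\lambda\zeta^2}2+\sum_ip^i\frac{\|x^i-\bar x\|^2}{2\lambda}.$$
Replacing $\bar x$ by $y$ can only increase the last sum, which proves the first claim. Choosing $x^i=\hat x^i$ gives the lower bound on $\inf F$. Finally, $F^i(w_*)\le\mathcal L^i(w_*)$ by definition.

(c) The vector $v^i$ is a subgradient at $x^i$ of $\mathcal L^i$ restricted to $\mathcal W$. Thus $x^i$ is the exact proximal point of $x^i+\lambda v^i=y+\lambda r^i$, and $v^i=\nabla F^i(y+\lambda r^i)$. Smoothness of $F^i$ gives the first claim. For the second,
$$F^i(u)\ge\min_{x\in\mathbb R^d}\Big\{\mathcal L^i(x^i)+\langle v^i,x-x^i\rangle+\frac{\|x-u\|^2}{2\lambda}\Big\}=\mathcal L^i(x^i)+\langle v^i,u-x^i\rangle-\frac\lambda2\|v^i\|^2 .$$
Expanding $\|r^i\|^2$ shows that the right side equals the claimed bound. ∎

**Proof of Lemma A.3.** The output lies in $\mathcal W$ by convexity. To treat both kinds of stage together, set $F=\mathcal L$ and $\rho=0$ in an exact stage, where every $y_t$ lies in $\mathcal W$. In both cases $F$ is convex and $1/\lambda$-smooth.

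Condition on the history before step $t$, and write $G=\nabla F(y_t)$. Then
$$F(u)\ge F(y_t)+\langle\mathbb Ev_t,u-y_t\rangle-\tfrac\lambda2\rho^2\ \text{ for all }u,\qquad\mathbb E\|v_t-G\|^2\le2\rho^2+2\zeta^2/K.\tag{5}$$
For a coreset stage, this follows from Lemma A.2(a,c) and $\phi^i(x^i)\ge F^i(y_t)$. For an exact stage, it follows from convexity and Assumption 2.

*One step.* Let $A_t=\lambda t(t+1)/16$. Then $A_{t+1}=A_t+a_t$, $\tau_t=a_t/A_{t+1}$, and $\lambda/8\le\tau_ta_t\le\lambda/4$. Put $d=u_{t+1}-y_t=\tau_t(z_{t+1}-z_t)$. Smoothness and Young's inequality give
$$F(u_{t+1})\le F(y_t)+\langle v_t,d\rangle+\|d\|^2/\lambda+\tfrac\lambda2\|v_t-G\|^2 .$$
We multiply this by $A_{t+1}$ and use the three relations
$$\begin{aligned}
A_{t+1}d&=A_t(u_t-y_t)+a_t(w_*-y_t)+a_t(z_{t+1}-w_*),\\
a_t\langle v_t,z_{t+1}-w_*\rangle&\le\tfrac12\big(\|z_t-w_*\|^2-\|z_{t+1}-w_*\|^2-\|z_{t+1}-z_t\|^2\big),\\
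\tfrac12\|z_{t+1}-z_t\|^2&\ge2A_{t+1}\|d\|^2/\lambda .
\end{aligned}$$
Define $\Phi_t=A_t(F(u_t)-F(w_*))+\frac12\|z_t-w_*\|^2$. Taking conditional expectations and applying (5) at $u_t$ and at $w_*$ gives
$$\mathbb E\Phi_{t+1}\le\Phi_t+\lambda A_{t+1}\Big[\tfrac12\rho^2+\tfrac12\mathbb E\|v_t-G\|^2-\mathbb E\|d\|^2/\lambda^2\Big].\tag{6}$$

*Exact stage.* The bracket in (6) is at most $\zeta^2/K$. Summing over $t$ and dividing by $A_T$ gives
$$\mathbb E[\mathcal L(u_T)-\mathcal L_*]\le\frac{8\|w-w_*\|^2}{\lambda T^2}+\frac{\lambda T\zeta^2}K .$$
Substituting $\lambda=64/(\mu T^2)$ proves the claim.

*Coreset stage.* Since $T\ge T_{\rm c}\ge8$, we have $\alpha\lambda\le2$. Also $\sqrt{\alpha/L}\ge T/(8\sqrt\kappa)$, so $\theta\le e^{-4T/T_{\rm c}}\le e^{-4}$. At any center $y$, Lemma A.1 gives $\|r^i\|\le7\epsilon_i+2\theta\|\nabla F^i(y)\|$. With Lemma A.2(a), this yields
$$\rho^2\le98\epsilon^2+8\theta^2\big(\|\nabla F(y)\|^2+\zeta^2\big).\tag{7}$$
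Since $Q=\mathbb R^d$, we have $d=-\tau_ta_tv_t$, and so
$$\|d\|^2/\lambda^2\ge\|v_t\|^2/64\ge\|G\|^2/128-\|v_t-G\|^2/64.$$
Let $V=\epsilon^2+\theta^2\zeta^2+\zeta^2/K$. By (5), (7) and $16\theta^2\le1/128$, the bracket in (6) is at most
$$2\rho^2+2\zeta^2/K-\|G\|^2/128\le196V .$$
Summing (6) and using $F(w_*)\le\mathcal L_*$ gives
$$\mathbb E[F(u_T)-\mathcal L_*]\le\frac{8\|w-w_*\|^2}{\lambda T^2}+196\lambda TV.\tag{8}$$

For the output round, condition on $y=u_T$ and let $Z=F(y)-\mathcal L_*+\lambda\zeta^2/2$. Lemma A.2(b) and smoothness give $Z\ge F(y)-\inf F\ge\frac\lambda2\|\nabla F(y)\|^2$. Now apply convexity of $\mathcal L$, Lemma A.2(b), Lemma A.2(c) with $u=y$, and (7):
$$\mathbb E[\mathcal L(w^+)-\mathcal L_*]\le\sum_ip^i\phi^i(x^i)+\frac{\lambda\zeta^2}2-\mathcal L_*\le Z+\frac\lambda2\rho^2\le2Z+49\lambda V .$$
By (8), the unconditional expectation is at most
$$\frac{16\|w-w_*\|^2}{\lambda T^2}+\lambda\zeta^2+441\lambda TV.$$
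Substituting $\lambda=64/(\mu T^2)$ completes the proof. ∎

## Appendix B: Lower Bound Proof

### B.1 Construction

Take $\mathcal W=\mathbb R^d$, $w_0=0$, $g(w)=\frac\mu2\|w\|^2$ and $\beta=L/30$. Fix an integer $N\ge1$ and reals $a,\gamma>0$. Let $e_1,\dots,e_{2N}$ be a uniformly random orthonormal family, and set $e_0=0$. With $\psi(w)=\sqrt{1+\|w\|^2}$, define the *links*
$$\xi_j(w)=\langle e_j-e_{j-1},w\rangle-\gamma\psi(w),\qquad1\le j\le2N .$$
The margin $\gamma\psi(w)$ grows with $\|w\|$, which lets us handle unbounded queries. For a nonempty closed convex set $Y\subseteq[0,a]^{2N}$, put
$$h_Y(w)=\max_{q\in Y}\Big\{\langle q,\xi(w)\rangle-\frac{\|q\|^2}{2\beta}\Big\}+2N\gamma a\,\psi(w).\tag{9}$$
We use three such functions:

- $h_{\rm mon}$, with the constraints $a=q_1\ge q_2\ge\dots\ge q_{2N}$;
- $h_{\rm odd}$, with $q_1=a$ and $q_j=0$ for even $j$;
- $h_{\rm even}$, with $q_j=0$ for odd $j$.

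The monotonicity constraint makes the Lipschitz constant of $h_{\rm mon}$ independent of $N$. This allows the whole chain to fit inside the coreset error.

Define $\vartheta>0$ by $\cosh\vartheta=1+\mu/(2\beta)$, so that $\vartheta\le\sqrt{30/\kappa}$. Set
$$q_j^\circ=a\,\frac{\sinh((2N+1-j)\vartheta)}{\sinh(2N\vartheta)},\qquad s_j=q^\circ_j-q^\circ_{j+1},\qquad w^\circ=-\frac1\mu\sum_{j=1}^{2N}s_je_j,\qquad t^2=\frac1{\mu^2}\sum_{j=N+1}^{2N}s_j^2 .$$

We use the following three instances.

| Instance | Client losses | Coreset losses | $N$ | $a$ |
|---|---|---|---|---|
| I | all equal to $g+h_{\rm mon}$ | $g$ | $R$ | $\epsilon/2$ |
| II | all equal to $g+h_{\rm mon}$ | exact | $ER$ | chosen so that $\lVert w^\circ\rVert=B/2$ |
| III | $g+2h_{\rm odd}$ and $g+2h_{\rm even}$, with equal weights | exact | $R$ | $\zeta/(6\sqrt R)$ |

Instance I arises from three samples with losses $g$, $g$ and $g+3h_{\rm mon}$. At every $w$, the first sample with weight 3 is an optimal one-medoid coreset in gradient space. The hard coreset therefore solves FedCore's own selection problem.

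### B.2 Proof of the Main Result

**Lemma B.1.** *For all sufficiently small $\gamma$, with a threshold independent of $d$ and $(e_j)$:*

- *(a) The three functions $h$ are convex and $5\beta$-smooth. Moreover, $\|\nabla h_{\rm mon}\|\le2a$ and $\|\nabla h_{\rm odd}\|,\|\nabla h_{\rm even}\|\le3a\sqrt N$.*
- *(b) $t^2\ge\frac12e^{-2N\vartheta}\|w^\circ\|^2$ and $\|w^\circ\|^2\ge a^2/(2N\mu^2)$.*
- *(c) In each instance, $\|w_*-w^\circ\|\le t/2$.*

**Lemma B.2.** *Fix such a $\gamma$ and take $d$ sufficiently large. In each instance, every budgeted algorithm has expected error at least $\mu t^2/32$, where the expectation includes $(e_j)$.*

**Proof of Theorem 5.2.** The maximum of the four terms of $\mathcal R$ is at least their mean. It therefore suffices to obtain each nonzero term on a separate instance. In each case, a fixed instance follows from a random one by averaging.

We first check that Instances I–III are admissible. Since $\mu+15\beta\le L$, all the losses above are $L$-smooth and $\mu$-strongly convex. By Lemma B.1(a), the coreset error in I is at most $\epsilon$, and the heterogeneity in III is at most $\zeta$. The optimality condition gives $\|w_*\|\le\epsilon/\mu$ in I and $\|w_*\|\le\zeta/\mu$ in III, both at most $B$. In II, Lemma B.1(c) gives $\|w_*\|\le3B/4$.

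Lemmas B.1(b) and B.2 now give, for I, II and III respectively, the lower bounds
$$c\,\frac{\epsilon^2}{\mu R}e^{-2R\vartheta},\qquad c\,\mu B^2e^{-2ER\vartheta},\qquad c\,\frac{\zeta^2}{\mu R^2}e^{-2R\vartheta}.$$

For the sampling term, take $d=1$ and $n=2KR$ equally weighted clients with exact coresets. Let $\mathcal L^i(w)=\frac\mu2w^2-\zeta\sigma_iw$, where the $\sigma_i$ are independent uniform signs with average $\bar\sigma$. Assumption 2 holds because $\frac1n\sum_i(\sigma_i-\bar\sigma)^2\le1$. Also $w_*=\zeta\bar\sigma/\mu$, so $|w_*|\le B$.

At least $n/2$ clients are never contacted. Given everything the algorithm observes, their signs remain independent and uniform. The conditional variance of $w_*$ is thus at least $\zeta^2/(2n\mu^2)$, and the expected error is at least $\zeta^2/(8\mu KR)$. ∎

### B.3 Proofs of Lemmas

**Proof of Lemma B.1.** (a) For fixed $q$, the total coefficient of $\psi$ in (9) is $\gamma\sum_j(a-q_j)\ge0$. So $h_Y$ is a maximum of convex functions. The unique maximizer is $q=\Pi_Y(\beta\xi(w))$. With the convention $q_{2N+1}=0$,
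$$\nabla h_Y(w)=\sum_{j=1}^{2N}(q_j-q_{j+1})e_j+\gamma\sum_{j=1}^{2N}(a-q_j)\nabla\psi(w).\tag{10}$$
Both $\psi$ and $\nabla\psi$ are 1-Lipschitz. Hence $\nabla h_Y$ has Lipschitz constant at most $\beta(2+\gamma\sqrt{2N})^2+2N\gamma a$, which is at most $5\beta$ for small $\gamma$.

The second sum in (10) has norm at most $2N\gamma a\le a$. For $h_{\rm mon}$, the coefficients of the first sum are nonnegative and add up to $a$, so its norm is at most $a$. For the other two functions, its norm is at most $2\|q\|\le2a\sqrt N$.

(b) The numbers $s_j$ are proportional to $\cosh((2N+\frac12-j)\vartheta)$. Thus $s_{j+N}\ge e^{-N\vartheta}s_j>0$ for $j\le N$, which gives the first inequality. The second follows from $\sum_js_j=a$ and Cauchy–Schwarz.

(c) First let $\gamma=0$. For $2\le j\le2N$,
$$\beta\xi_j(w^\circ)=\frac\beta\mu\big(q^\circ_{j-1}-2q_j^\circ+q^\circ_{j+1}\big)=q_j^\circ .$$
The sequence $q^\circ$ is decreasing and nonnegative, and $q_1^\circ=a$. So $q^\circ$ is the maximizer for $h_{\rm mon}$ at $w^\circ$. Its odd and even parts are the maximizers for $h_{\rm odd}$ and $h_{\rm even}$. By (10), $\nabla\mathcal L(w^\circ)=0$ in all three instances.

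For $\gamma>0$, nonexpansiveness of the projection and (10) give
$$\|\nabla\mathcal L(w^\circ)\|\le C\gamma\big(\beta\sqrt N\,\psi(w^\circ)+Na\big).$$
This bound does not depend on $d$ or $(e_j)$. Strong convexity proves (c) for small $\gamma$. ∎

**Proof of Lemma B.2.** Assign a *level* $k\in\{1,\dots,N\}$ to each query involving a function $h$. In I and III, the level is the round number. In II, a client's $l$-th query in round $r$ has level $(r-1)E+l$.

Consider a simulated run in which level-$k$ queries are answered after adding the constraints $q_j=0$ for $j>k$ to (9). These truncated functions involve only $e_1,\dots,e_k$. Call link $j>k$ *deleted* if $q_j$ was not already forced to be zero.

We claim that if link $j$ is deleted at a query, then the query point is determined by the algorithm's randomness and $e_1,\dots,e_{j-2}$.

- In I, coreset answers reveal nothing about $(e_j)$, and each client makes at most one full query per round. A level-$k$ point thus depends only on $e_1,\dots,e_{k-1}$.
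- In II, the same holds because a query can use only answers of lower level.
- In III, the client whose parity differs from that of $k$ has no link $k$. Its queries in round $k$ depend only on $e_1,\dots,e_{k-1}$. The other client's queries may also depend on $e_k$, but its deleted links have $j\ge k+2$.

Condition on the randomness and on $e_1,\dots,e_{j-2}$. Each of $e_{j-1}$ and $e_j$ is then uniform on the unit sphere of a subspace of dimension at least $d-2N$. At the query point $w$, Chebyshev's inequality gives
$$\Pr[\xi_j(w)>0]\le\frac4{\gamma^2(d-2N)} .$$
There are at most $2NKER$ pairs of a query and a link. For large $d$, with probability at least $3/4$, every deleted link has $\xi_j(w)\le0$.

On this event, setting the deleted coordinates of $q$ to zero preserves feasibility, and it strictly increases the objective in (9) unless they are already zero. The true and truncated maximizers therefore agree, and so do the values and gradients. By induction over the queries, the real and simulated runs coincide.

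The simulated output $\hat w$ depends only on the randomness and $e_1,\dots,e_N$. Negating $e_{N+1},\dots,e_{2N}$ preserves the distribution, fixes $\hat w$, and moves $w^\circ$ by $2t$. Hence $\|\hat w-w^\circ\|\ge t$ with probability at least $1/2$.

By Lemma B.1(c), with probability at least $1/4$ the real output is at distance at least $t/2$ from $w_*$. Its expected error is therefore at least $\frac14\cdot\frac\mu2\cdot\frac{t^2}4=\frac{\mu t^2}{32}$. ∎
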